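# One Particle per Round: The Tight Gap Between Sequential and Parallel Dispersion of Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dispersion process, $n$ random walkers start at one vertex of an $n$-vertex graph, and each settles at the first vacant vertex it finds. The dispersion time is the largest number of steps taken by any walker. Rivera, Sauerwald, Stauffer and Sylvester showed that activating all walkers together, rather than one at a time, increases its expectation by a factor $O(\log n)$. They asked whether the factor is a constant. We treat the number of active clients as a design variable, as FedOne does, and charge every schedule to the one-client schedule. We prove that the worst-case factor is $\Theta(\log\log n)$. We also refute their conjectured $\Omega(n)$ lower bound on the sequential dispersion time, whose minimum is $n^{1/2+o(1)}$. Finally, we show that the dispersion time of the two-dimensional torus is $\Theta(n\log^2 n)$.

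## 1. Introduction

Dispersion is a basic protocol for decentralized resource allocation. Clients enter a network at a common vertex and search at random until each holds a vertex of its own. Every step is a query to the network. The protocol is internal diffusion limited aggregation (IDLA), run until a finite graph is full.

A scheduler can choose how many clients are active in each round. Wang et al. (2025) studied this choice in federated black-box prompt learning. They counted queries as rounds times active clients and concluded that one active client, a schedule they call FedOne, is the cheapest. In dispersion, the total number of queries has the same law under every schedule. What changes is the largest number paid by a single client.

Let $t_{\rm seq}$ and $t_{\rm par}$ be the expectations of this maximum, from the worst origin, with one active client and with all clients active. Rivera et al. (2019) proved
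$$t_{\rm seq}\le t_{\rm par}\le O(\log n)\,t_{\rm seq}\tag{1}$$
for every connected graph, and asked whether the two times always have the same order. They conjectured that $t_{\rm par}\le t_{\rm seq}+t_{\rm cov}$, where $t_{\rm cov}$ is the cover time, and that $t_{\rm seq}=\Omega(n)$. They left the two-dimensional torus between $\Omega(n\log n)$ and $O(n\log^2n)$. We know of no later resolution of these questions.

Our approach resembles FedOne in two places, although none of its theorems is needed. For the upper bound, we release clients in cohorts of shrinking size and charge each cohort to the one-client run. For the lower bound, we count rounds = queries / active clients, which identifies the extremal graph.

Our contributions are as follows:

- We improve the factor $O(\log n)$ in (1) to $O(\log\log n)$, for every irreducible Markov chain.
- We construct simple graphs with $t_{\rm par}=\Omega(\log\log n)(t_{\rm seq}+t_{\rm cov})$. This settles the comparison and refutes the additive conjecture.
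- We determine the minimum of $t_{\rm seq}$ over graphs up to logarithmic factors, and its value on the two-dimensional torus up to constants.

## 2. Method

### 2.1 Dispersion Framework

Let $P$ be a transition matrix on a set $V$ of $n\ge2$ vertices, and fix an origin $v$. There are $n$ clients, called *particles*. A vertex is a *hole* until a particle settles on it.

A *schedule* is a list $(b_1,\dots,b_r)$ of positive cohort sizes with sum $n$. Each cohort is released when the previous one has settled, and $D_j$ is the number of rounds taken by cohort $j$.

### 2.2 Algorithm

> **Algorithm 1** Dispersion with a schedule
>
> Initially every vertex is a hole. For $j=1,\dots,r$:
> 1. Place $b_j$ new particles at $v$. If $v$ is a hole, the first of them settles there.
> 2. While some placed particle is unsettled, run a round. In order of index, each unsettled particle takes one step of $P$ and settles if it lands on a hole.

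The *sequential* schedule is $(1,\dots,1)$, with dispersion time $D^v_{\rm seq}=\max_jD_j$. The *parallel* schedule is $(n)$, with dispersion time $D^v_{\rm par}=D_1$. As in Rivera et al. (2019),
$$t_{\rm seq}=\max_v\mathbb E D^v_{\rm seq},\qquad t_{\rm par}=\max_v\mathbb E D^v_{\rm par}.$$
The cover time $t_{\rm cov}$ is the expected time for one walk to visit all vertices, again from the worst start.

## 3. Dispersion Time Analysis

### 3.1 Assumptions

**Assumption 3.1. Irreducibility:** The matrix $P$ is irreducible.

This ensures that Algorithm 1 terminates almost surely.

**Assumption 3.2. Graph Walk:** The matrix $P$ is the simple random walk on a connected simple graph $G=(V,E)$.

This is the setting in which the questions were posed. All proofs are in Appendix A.

### 3.2 The Gap Between the Two Schedules

**Theorem 3.3.** *Under Assumption 3.1, with an absolute constant $C_0$,*
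$$t_{\rm par}\le(270\log_2\log_2n+C_0)\,t_{\rm seq}.$$

**Theorem 3.4.** *There is $c>0$ such that, for every sufficiently large $n$, some connected simple graph on $n$ vertices satisfies*
$$t_{\rm par}\ge c\,(t_{\rm seq}+t_{\rm cov})\log\log n.$$

**Corollary 3.5. The Impact of Parallel Activation:** *The maximum of $t_{\rm par}/t_{\rm seq}$ over connected $n$-vertex graphs is $\Theta(\log\log n)$.*

**Remark 3.6.** With $k$ holes left, the sequential run has $k$ further chances to produce a long walk. So each walk typically exceeds $O(t_{\rm seq})$ steps with probability at most $1/k$. We transfer a weaker version of this bound to every starting vertex, where it can be iterated. One cohort can then reduce $k^2$ holes to $k$ in $O(t_{\rm seq})$ rounds.

### 3.3 The Cost of the Sequential Schedule

**Theorem 3.7.** *Under Assumption 3.2, $t_{\rm seq}\ge\sqrt{|E|}/(120\ln n)$. For every sufficiently large $n$, some connected simple graph on $n$ vertices has $t_{\rm seq}=O(\sqrt n\log^2n)$.*

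**Theorem 3.8.** *On the torus $\mathbb Z_L^2$, with $n=L^2$, both $t_{\rm seq}$ and $t_{\rm par}$ are $\Theta(n\log^2n)$.*

## 4. Examples

**A Toy Calculation.** This heuristic motivates the construction and is not used in the proofs. Suppose that filling one of $k$ remaining holes takes an exponentially distributed number of queries with mean $W_k$. The sequential maximum is then about $\max_kW_k\log k$. In parallel, $k$ particles share these queries, so the number of rounds is about $\sum_kW_k/k$. For $W_k=M/\log k$, the two quantities are $M$ and $M\log\log n$.

**A Chain of Cliques (Theorem 3.4).** Put $w_j=2^{2^j}$ and fix a large absolute constant $j_0$. Let $J$ be the largest integer with $w_{j_0}+\dots+w_J\le n$.

Take disjoint cliques $K_{j_0},\dots,K_J$, with $|K_j|=w_j$ for $j<J$. The clique $K_J$ receives all remaining vertices, so $w_J\le|K_J|\le2w_J^2$. Choose a vertex $a_j$ in each $K_j$. For $j<J$, join $a_j$ to $2^j$ vertices of $K_{j+1}\setminus\{a_{j+1}\}$, called its *ports*.

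**A Star with Two Cliques (Theorem 3.7).** Put $r=\lfloor\sqrt n\rfloor$ and $d=\lfloor r/(36\ln n)\rfloor$. Join a hub $o$ to $d$ vertices in each of two disjoint cliques of size $r$. Attach all remaining vertices to $o$ as leaves. The leaves are hard to hit, but they fill before the cliques do.

## 5. Related Works

### 5.1 Internal Aggregation

Diaconis and Fulton (1991) showed that the law of the occupied set does not depend on the order of moves. Lemma A.1 uses the associated stack representation, together with a least action argument as in Fey et al. (2010).

Lawler et al. (1992) proved the shape theorem on $\mathbb Z^d$. Our torus proof adapts the comparison of departure counts with Green functions (Levine and Peres, 2009) and the martingale method of Jerison et al. (2012).

### 5.2 Dispersion Time

The closest work is Rivera et al. (2019), who proved (1) by cutting and pasting trajectories. They also obtained $t_{\rm seq}=\Omega(|E|/d_{\max})$, whose choice of origin we reuse, and gave a tree in which hard-to-hit vertices fill early. Our star example exploits the same effect.

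The deletion argument in Lemma A.4 is a form of the monotonicity of stable matchings under removal of a participant (Gale and Sotomayor, 1985).

### 5.3 Multiple Random Walks

Alon et al. (2011) and Hermon and Sousi (2021) compare the cover times of one walk and of several independent walks. Their walkers never stop. In dispersion, the number of active walkers falls with the number of holes.

## 6. Discussions and Future Works

**Prescribed Origins.** The proof of Theorem 3.3 uses sequential runs from every origin. We do not claim the same bound for $\mathbb ED^v_{\rm par}/\mathbb ED^v_{\rm seq}$ at one fixed $v$.

**Remaining Gaps.** The chain of cliques is highly irregular, and we leave open whether the ratio is bounded on vertex-transitive graphs. The two bounds in Theorem 3.7 differ by a factor of order $\log^3n$. Theorem 3.8 does not treat the grid with boundary.

## 7. Conclusion

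Activating one particle per round reduces the largest individual query cost by a factor of order at most $\log\log n$, and this order is attained. That cost can be as small as $n^{1/2+o(1)}$, and it has order $n\log^2n$ on the two-dimensional torus.

## A. Dispersion Time Analysis

### A.1 Notations and Standard Facts

| Symbol | Meaning |
|---|---|
| $T$, $t_0$ | $T=t_{\rm seq}\ge1$ and $t_0=\lceil4T\rceil\le5T$ |
| $\tau_S$ | First time $t\ge0$ at which a walk is in $S$ |
| $f_S(t)$ | $\max_x\mathbb P_x(\tau_S>t)$ |
| $\Theta_k(S)$ | $\min\{t\ge1:f_S(t)\le k^{-1/4}\}$ |
| $S_k$ | The $k$ holes left after $n-k$ sequential particles |
| $c,C$ | Positive absolute constants that may change between uses |

Unless stacks are mentioned, each particle owns an independent infinite trajectory from the origin and follows it until it settles. We use five standard facts.

**(F1)** The Markov property gives $f_S(s+t)\le f_S(s)f_S(t)$. In particular, $\max_x\mathbb E_x\tau_S\le H$ implies $f_S(j\lceil2H\rceil)\le2^{-j}$.

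**(F2)** Let $N$ be a sum of adapted indicators whose conditional means surely sum to at most $\mu$. Then $\mathbb E6^N\le e^{5\mu}$, so $\mathbb P(N\ge s)\le2^{-s}$ for $s\ge6\mu$.

**(F3)** On a connected graph, effective resistance $R$ is a metric and does not increase when edges are added. For $x\ne y$,
$$\mathbb E_x\tau_y+\mathbb E_y\tau_x=2|E|R(x,y)\le n^3,\qquad R(x,y)\ge1/\deg y.$$
A walk from $x$ reaches $y$ before returning with probability $1/(\deg(x)R(x,y))$. Its mean return time is $2|E|/\deg x$ (Levin and Peres, 2017).

**(F4)** Every connected graph has a vertex $v$ with $\mathbb E_v\tau_y\ge\mathbb E_y\tau_v$ for all $y$ (Coppersmith et al., 1993).

**(F5)** Consider a martingale starting at $0$ with increments bounded by $b$ in absolute value. The probability that it ever falls to $-s$ or below while its summed conditional variance is at most $\sigma^2$ is at most $\exp(-s^2/(2\sigma^2+2bs))$ (Freedman, 1975).

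### A.2 Lemmas

The first lemma lets us choose the cohort sizes freely when bounding the parallel time.

**Lemma A.1. Comparison of schedules:** *For a fixed origin, all schedules can be coupled so that:*

1. *Whenever a cohort ends with $k$ holes, the set of holes is $S_k$.*
2. *Every schedule satisfies $D^v_{\rm par}\le\sum_jD_j$.*

*Proof.* Give each vertex $y$ a stack of independent samples $\xi_{y,1},\xi_{y,2},\dots$ from $P(y,\cdot)$. In every schedule, send the $i$-th departure from $y$ to $\xi_{y,i}$. For $u:V\to\mathbb Z_{\ge0}$, define
$$\Phi_\ell(u)(x)=\Big(\ell\,\mathbf 1_{x=v}+\sum_y\#\{i\le u(y):\xi_{y,i}=x\}-1\Big)_+ .$$
This map is nondecreasing in $\ell$ and in $u$.

Let $u_t(x)$ count departures from $x$ in the first $t$ rounds, and let $\ell_t$ count particles placed before round $t+1$. The first arrival at a vertex settles, and every later arrival departs in the next round. Hence $u_0=0$ and $u_{t+1}=\Phi_{\ell_t}(u_t)$.

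Suppose a cohort ends at time $t$ with $\ell$ particles settled. Then $u_t$ is a fixed point of $\Phi_\ell$. By induction on the rounds, it lies below every fixed point. So it is the least fixed point $u^{(\ell)}$, whatever the schedule. This function determines the visited vertices, which proves part 1.

Induction also gives $u_t\le\Phi_n^t(0)\le u^{(n)}$, and the middle term counts the departures of the parallel schedule. At $t=\sum_jD_j$, the outer terms agree. The parallel schedule therefore makes no later move. ∎

The next lemma shows that no small set can hold a walk for much longer than $T$.

**Lemma A.2. Exit from small sets:** *For all $x,y\in V$ and $B\subsetneq V$,*
$$\mathbb P_x(\tau_{V\setminus B}>t_0)\le\frac{6|B|}n,\qquad\mathbb P_x(\tau_y\le t_0)\ge\frac3{4n}.$$

*Proof.* Run the sequential schedule from $x$. By Markov's inequality, the event $\mathcal A=\{D^x_{\rm seq}\le t_0\}$ has probability at least $3/4$. On $\mathcal A$, one of the $n$ trajectories visits $y$ by time $t_0$. This gives the second bound.

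The first bound is trivial for empty $B$. Otherwise, let $p$ be its left side, and let $N\sim{\rm Bin}(n,p)$ count the trajectories that stay in $B$ through time $t_0$. On $\mathcal A$, their particles all settle in $B$, so $N\le|B|$. If $np>6|B|$, Chebyshev's inequality gives
$$\mathbb P(N\le|B|)\le\mathbb P(N\le np/2)\le\frac4{np}<\frac23,$$
a contradiction. ∎

The main lemma transfers a tail bound from the origin to every starting vertex. Put $k_0=37^4$.

**Lemma A.3. Uniform hitting of the holes:** *For every origin $v$ and $k_0\le k\le\sqrt n$, we have $\mathbb E\,\Theta_k(S_k)\le15T$.*

*Proof.* Put $\theta=k^{-1/2}$. For each deterministic set $S$ of size $k$, define
$$\alpha(S)=\min\{t\ge t_0:\mathbb P_v(\tau_S>t)\le1/k\},\qquad B(S)=\{y:\mathbb P_y(\tau_S>\alpha(S))\ge\theta\}.$$
Note that $B(S)$ is disjoint from $S$.

*Step 1: $\alpha(S_k)$ has small mean.* Condition on $S_k=S$. If $\alpha(S)>t_0$, each of the last $k$ trajectories independently has $\tau_S\ge\alpha(S)$ with probability greater than $1/k$. Their particles must settle in $S$. So $D^v_{\rm seq}\ge\alpha(S)$ with conditional probability at least $1-(1-1/k)^k\ge1/2$. Therefore
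$$\mathbb E\,\alpha(S_k)\le t_0+2T\le7T.$$

*Step 2: $B(S_k)$ is small.* For fixed $S$, the strong Markov property gives
$$\theta\,\mathbb P_v(\tau_{B(S)}<\tau_S)\le\mathbb P_v(\tau_S>\alpha(S))\le\theta^2.$$
Let $N_S$ count those of the first $n-k$ trajectories that reach $B(S)$ before $S$. It is binomial with mean at most $\theta n$.

If $S_k=S$, every vertex of $B(S)$ holds a particle that reached it without touching $S$. Thus $|B(S)|\le N_S$. By (F2) and a union bound over $S$,
$$\mathbb P\big(|B(S_k)|\ge6\theta n\big)\le n^k2^{-6\theta n}\le2^{-3n^{3/4}}.$$
The last inequality uses $k\le\sqrt n$, $\theta n\ge n^{3/4}$ and $\log_2n\le3n^{1/4}$.

*Step 3: hitting from any vertex.* Suppose $|B(S)|<6\theta n$. By Lemma A.2, a walk from any vertex stays in $B(S)$ through time $\alpha(S)$ with probability at most $36\theta$. Once outside $B(S)$, it avoids $S$ for another $\alpha(S)$ steps with probability less than $\theta$. Hence
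$$f_S(2\alpha(S))\le37\theta\le k^{-1/4},$$
and so $\Theta_k(S)\le2\alpha(S)$.

For every nonempty $S$, Lemma A.2 and (F1) give $f_S(n^2t_0)\le e^{-3n/4}\le1/n$. Thus $\Theta_k(S)\le5n^2T$ always holds. Combining these bounds,
$$\mathbb E\,\Theta_k(S_k)\le14T+5n^22^{-3n^{3/4}}T\le15T.\qquad∎$$

The last lemma charges a whole cohort to the sequential run.

**Lemma A.4. Duration of a cohort:** *Suppose a cohort of size $b\le k^4$ ends with $k$ holes, where $k_0\le k\le\sqrt n$. Its duration $D$ satisfies $\mathbb ED\le270T$.*

*Proof.* Let $S$ be the holes left by the cohort. Let $S^{-i}$ be the holes left when its particle $i$ is deleted and all other trajectories are unchanged. Then $S^{-i}$ is independent of trajectory $i$. Let $\rho_i$ be the time at which that trajectory first reaches $S^{-i}$.

Compare the full and reduced runs one move at a time, counting placement as a move at time $0$. Two properties are preserved:

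- Every hole of the full run is a hole of the reduced run.
- Every particle unsettled in the reduced run is unsettled in the full run.

Indeed, a particle that fills a vertex in the reduced run is unsettled in the full run. That vertex is therefore occupied in both runs after the move. A particle other than $i$ that settles in the full run does so at a hole of the reduced run. It is therefore settled in both runs after the move. Moves of $i$ can only remove holes from the full run.

It follows that $S\subseteq S^{-i}$, and so $\vartheta_i:=\Theta_k(S^{-i})\le\Theta_k(S)$. The two runs have the same holes until $i$ settles, so $i$ settles by time $\rho_i$. Consequently,
$$\begin{aligned}
\mathbb ED&\le16\,\mathbb E\Theta_k(S)+\sum_{i=1}^b\mathbb E(\rho_i-16\vartheta_i)_+\\
&\overset{(a)}\le16\,\mathbb E\Theta_k(S)+\sum_{i=1}^b\mathbb E\vartheta_i\sum_{j\ge16}k^{-j/4}\\
&\overset{(b)}\le18\,\mathbb E\Theta_k(S)\overset{(c)}\le270T,
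\end{aligned}$$
where (a) conditions on $S^{-i}$ and uses (F1); (b) uses $b\le k^4$ and $k^{-1/4}\le1/2$; and (c) uses Lemmas A.1 and A.3. ∎

### A.3 Proof of Theorem 3.3

If $n<k_0^2$, Lemma A.1 with the sequential schedule gives $t_{\rm par}\le nT\le k_0^2T$.

Otherwise, put $k_j=k_0^{2^j}$, and let $J$ be the largest index with $k_J\le\sqrt n$. Then $n<k_J^4$ and $J+1\le\log_2\log_2n$. Choose the schedule whose cohorts leave $k_J,k_{J-1},\dots,k_0$ holes, followed by $k_0$ single particles.

Lemma A.4 applies to each of the first $J+1$ cohorts. By Lemma A.1, each remaining duration has the law of a duration in the sequential run, so its mean is at most $T$. Part 2 of that lemma gives
$$\mathbb ED^v_{\rm par}\le270(J+1)T+k_0T$$
for every $v$. Take $C_0=k_0^2$. ∎

### A.4 Proof of Theorem 3.4

Use the chain of cliques. Put $M=2|E|$ and $U_j=K_{j_0}\cup\dots\cup K_j$, with $U_{j_0-1}=\emptyset$. Then $|U_j|\le2w_j$ for $j<J$, the clique $K_J$ contains at least half of all edges, and $J=\log_2\log_2n+O(1)$. The estimates below hold once $j_0$ is large enough.

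*Step 1: hitting times.* For $x\in K_j$, we have $R(x,a_j)\le2/|K_j|\le2^{-j}$. The paths through the ports give $R(a_j,a_{j+1})\le2\cdot2^{-j}$.

Fix $y\in K_j$. The triangle inequality gives $R(x,y)\le6\cdot2^{-j}$ for $x\notin U_{j-1}$. For $j>j_0$, it also gives $R(a_{j-1},y)\le5\cdot2^{-j}$. A walk in $U_{j-1}$ cannot leave before reaching $a_{j-1}$, which takes mean time at most $|U_{j-1}|^3\le8w_j^{3/2}\le2^{-j}M$. By (F3),
$$\mathbb E_x\tau_y\le6\cdot2^{-j}M\qquad(x\in V,\ y\in K_j).\tag{2}$$

*Step 2: sequential and cover times.* By (2) and (F1), $\mathbb P_x(\tau_y>13sM)\le w_j^{-s}$ for integers $s\ge1$ and $y\in K_j$.

Exactly $|K_j|$ sequential particles start with more than $|U_{j-1}|$ and at most $|U_j|$ holes. Each has an available hole in some $K_i$ with $i\ge j$. For every origin and every integer $s\ge3$, it follows that
$$\mathbb P(D^v_{\rm seq}>13sM)\le\sum_j|K_j|w_j^{-s}\le2^{2-s}.$$
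A union bound over vertices gives the same tail for covering. Hence $t_{\rm seq},t_{\rm cov}\le52M$.

*Step 3: avoiding the smaller cliques.* Fix $j<J$ and put $\psi(x)=\mathbb E_x\tau_{a_j}$. In the graph induced on $(V\setminus U_j)\cup\{a_j\}$, the mean return time to $a_j$ is at least $2^{-j}M/2$. Its ports are symmetric, and a walk from outside $U_j$ must visit one before reaching $a_j$. Thus
$$\psi(x)\ge2^{-j}M/2-1\ge2^{-j}M/4\qquad(x\notin U_j).$$
Put $\beta=4\cdot2^j/M\le1/2$. Outside $U_j$, we have $P\psi=\psi-1\ge(1-\beta)\psi$. Iterating gives
$$\mathbb E_x[\psi(X_t);\tau_{a_j}>t]\ge(1-\beta)^t\psi(x).$$
Set $t_1=\lfloor M/32\rfloor$. Using (2) and $1-\beta\ge4^{-\beta}$, we obtain
$$\mathbb P_x(\tau_{a_j}>t_1)\ge w_j^{-1/4}/24\qquad(x\notin U_j).\tag{3}$$

*Step 4: the cliques fill in order.* Run the parallel schedule from $a_J$. For $j<J$, let $F_j$ be the event that $K_{j+1}$ is full when $a_j$ is first reached. Put $k=|K_{j+1}|$, and consider the first $N=\lceil4k\ln k\rceil$ moves that start in $K_{j+1}$.

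Each such move lands on any specified hole of that clique with conditional probability at least $1/(2k)$. So the probability that $N$ of them occur and leave a hole there is at most $1/k$.

The expected number of these moves that land on ports is at most $N2^j/(k-1)$. Before $a_j$ is reached, the ports cannot be entered in any other way. Each departure from a port reaches $a_j$ with probability $1/k$. Therefore
$$\mathbb P(F_j^c)\le\frac1k+\frac{N2^j}{k(k-1)}=O\Big(\frac{\log^2k}k\Big).$$
For large $j_0$, the event $F=\bigcap_jF_j$ has probability at least $7/8$.

*Step 5: each clique costs $\Omega(M)$ rounds.* Let $\sigma_j$ be the round in which $a_j$ is first reached. Fix $j_0<j<J$. Condition on the history through that move, and suppose $F_j,\dots,F_{J-1}$ hold. The holes are then exactly $U_j\setminus\{a_j\}$. At least $w_j-1$ particles are unsettled, all outside $U_j$.

By (3), each independently avoids $a_j$ for its next $t_1$ moves with probability at least $w_j^{-1/4}/24$. Such a particle remains unsettled through round $\sigma_j+t_1-1$. By Chebyshev's inequality, more than $2w_j^{1/2}\ge|U_{j-1}|$ particles do so with conditional probability at least $7/8$.

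On $F$, exactly $|U_{j-1}|$ particles are unsettled just before $a_{j-1}$ is reached. Hence $\mathbb P(\sigma_{j-1}-\sigma_j\ge t_1)\ge3/4$. These differences are always nonnegative, so
$$t_{\rm par}\ge\tfrac34(J-j_0-1)t_1=\Omega(M\log\log n).$$
Together with Step 2, this proves the theorem. ∎

### A.5 Proof of Theorem 3.7

**Lower bound.** The case $n=2$ is immediate, so let $n\ge3$. Use the origin $v$ from (F4). By (F3), $\mathbb E_v\tau_y\ge|E|/\deg y$ for $y\ne v$. It suffices to show that, with probability at least $1/2$, the last hole has degree less than $\Delta=60\sqrt{|E|}\ln n$.

Given $S_k$, put $h_k(z)=\mathbb P_v(\tau_z\le\tau_{S_k})$. This quantity does not decrease as $k$ decreases. For a hole $z$, it is the conditional probability of being filled next.

Let $k(z)$ be the number of holes just before $z$ is filled. Call $z$ *lucky* if $h_{k(z)}(z)<\epsilon/k(z)$, where $\epsilon=1/(24\ln n)$. For a fixed set $Z$, the conditional probabilities of producing a lucky vertex in $Z$ sum to at most $\sum_{k\le n}|Z|\epsilon/k\le|Z|/12$. By (F2), the probability that at least half of $Z$ is lucky is at most $2^{-|Z|/2}$.

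For $\deg y\ge\Delta$, let $Z_y$ be the neighbors of $y$ with degree at most $4|E|/\deg y$. Counting degrees gives $|Z_y|\ge(\deg y)/2$. Except with probability $n2^{-\Delta/4}\le n^{-9}$, every such $Z_y$ contains at least $(\deg y)/4$ vertices that are not lucky.

Since $(1-h)e^h\le1$, the process $\mathbf 1_{y\in S_k}\exp(\sum_{l>k}h_l(y))$ is a supermartingale as $k$ decreases, starting from $1$. Apply Markov's inequality at $k=1$ and a union bound over $y$. Except with probability $n^{-2}$, the last hole $y$ satisfies
$$\sum_kh_k(y)\le3\ln n+1\le4\ln n.$$

Suppose neither exception occurs and the last hole has $\deg y\ge\Delta$. For distinct neighbors $z\notin S_k$, the events that a walk reaches $z$ before $S_k$ and immediately steps to $y$ are disjoint. Hence
$$4\ln n\ge\sum_kh_k(y)\ge\sum_{z\in Z_y}\frac{(k(z)-1)h_{k(z)}(z)}{\deg z}\ge\frac{\deg y}4\cdot\frac\epsilon2\cdot\frac{\deg y}{4|E|},$$
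where we used $k(z)\ge2$. This gives $(\deg y)^2\le3072|E|\ln^2n<\Delta^2$, a contradiction.

**Upper bound.** Use the star with two cliques, which has at most $2n$ edges. Every clique vertex $y$ has $R(o,y)\le2/d$. By (F3), $\mathbb E_x\tau_y\le1+16n/d\le17n/d$ for every $x$.

Fix any origin, and choose a clique $K$ that does not contain it. Consider the first $N=\lceil5\deg(o)\ln n\rceil$ entries of the stack at $o$. They include every leaf except with probability $n^{-4}$. The mean number pointing into $K$ is at most $r/6$. By (F2), fewer than $r$ do so except with probability $2^{-r}$.

Filling $K$ requires at least $r$ moves from $o$ into $K$. Outside these exceptions, $K$ therefore retains a hole until the hub and all leaves are occupied. Every particle then starts with a hole available in a clique.

By (F1) and a union bound, the longest walk among particles starting with such a hole has mean $O((n/d)\log n)$. Any other particle has conditional mean duration at most $n^3$. These other particles contribute at most $n^4(n^{-4}+2^{-r})=O(1)$ in total. Thus $t_{\rm seq}=O(\sqrt n\log^2n)$. ∎

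### A.6 Proof of Theorem 3.8

Let $L$ be large and take the origin to be $0$. Put $a=\lfloor L/2\rfloor$, $z=(a,a)$ and $B=\{x:\|x-z\|_\infty\le L^{3/4}\}$. We show that the last $L$ holes lie in $B$, and that one of the last $L$ particles avoids $B$ for a long time.

*Step 1: the Green function.* Each coordinate of the rate-one continuous-time walk has kernel
$$q_t(s)=\frac1L\sum_{j=0}^{L-1}e^{-t\sin^2(\pi j/L)}\cos\frac{2\pi js}L.$$
Define $g(x)=\int_0^\infty(q_t(x_1)q_t(x_2)-1/n)\,dt$. Then $g$ is even, $\sum_xg(x)=0$, and $(I-P)g=\mathbf 1_0-1/n$.

The Fourier expansion gives $|g|\le C\log L$ and bounds the integral over $t\ge L^2$ by a constant. It follows that
$$\mathbb E_x\tau_y=n(g(0)-g(x-y))\le Cn\log L,\qquad R(x,y)\le C\log L.\tag{4}$$
The local central limit theorem gives $q_t(s)\ge c/\sqrt t$ for $|s|\le L^{3/4}$ and $L^{3/2}\le t\le L^2$. Hence $g(x-z)\ge c\log L$ on $B$.

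Distance from $0$ on the cycle is a continuous-time birth-and-death chain, so it is stochastically monotone in its start. Thus $q_t(s)\ge q_t(a)$ for all $s$, and $g(z)=\min g\le0$.

Put $\gamma(s)=\cos(2\pi s/L)-\cos(2\pi a/L)\ge0$. We use the inequality $|\cos j\alpha-\cos j\beta|\le j^2|\cos\alpha-\cos\beta|$. For $L^2\le t\le2L^2$, it gives
$$q_t(s)-q_t(a)\ge\frac{2\gamma(s)}L\Big(e^{-\pi^2t/L^2}-\sum_{j\ge2}j^2e^{-4j^2t/L^2}\Big)\ge\frac{c\gamma(s)}L.$$
In this range, $q_t(a)\ge1/(2L)$. Integrating yields
$$g(y)-g(z)\ge c\max_i\gamma(y_i)\ge cL^{-1/2}\qquad(y\notin B).\tag{5}$$

*Step 2: locating the last holes.* Run $n-L$ particles sequentially, and let $u(x)$ count departures from $x$. By (4) and (F3), a particle departing from $x$ settles before returning with conditional probability at least $c/\log L$. This happens at most $n$ times. A binomial tail bound therefore gives $\max_xu(x)\le Cn\log L$ with probability $1-o(1)$.

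Fix $y\notin B$ and put $\phi=g(\cdot-y)-g(\cdot-z)$. Summing $\phi(x')-P\phi(x)$ over successive moves $x\to x'$ gives a martingale with increments $O(\log L)$. Its final value is
$$\mathcal M=\sum_{x\notin S_L}\phi(x)-(n-L)\phi(0)+u(y)-u(z).$$
If $y\in S_L$, then $u(y)=0$. Using $\sum_x\phi(x)=0$ and (5), we get
$$\mathcal M\le CL\log L-c(n-L)L^{-1/2}\le-cL^{3/2}.$$
The summed conditional variance is at most
$$2\max_xu(x)\sum_x\phi(x)\,[(I-P)\phi](x)=2\max_xu(x)\,(\phi(y)-\phi(z)).$$
This is at most $CL^2\log^2L$ on the preceding event. By (F5), the probability that this event holds and $y\in S_L$ is at most $\exp(-cL/\log^2L)$. A union bound over $y$ gives $\mathbb P(S_L\subseteq B)=1-o(1)$.

*Step 3: avoiding $B$.* The process $g(X_t-z)-t/n$ is a martingale until $\tau_B$. Optional stopping gives
$$\mathbb E_0\tau_B=n\big(\mathbb E_0g(X_{\tau_B}-z)-g(z)\big)\ge cn\log L.$$
Put $t_2=\lfloor\mathbb E_0\tau_B/2\rfloor$. By (4),
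$$\mathbb E_0\tau_B\le t_2+Cn\log L\cdot\mathbb P_0(\tau_B>t_2),$$
so $\mathbb P_0(\tau_B>t_2)\ge c$.

The transition matrix killed on $B$ is symmetric. For $s\le t_2$, Cauchy–Schwarz therefore gives
$$\mathbb P_0(X_{2s}=0,\ \tau_B>2s)\ge\frac{\mathbb P_0(\tau_B>s)^2}n\ge\frac cn.$$
Thus the expected number of visits to $0$ during $[t_2,\tau_B)$ is at least $c\log L$. Starting from $0$, the expected total number of visits before $\tau_B$ is at most $4R(0,z)\le C\log L$. So the walk visits $0$ during $[t_2,\tau_B)$ with probability at least an absolute constant $c_1\in(0,1)$.

The strong Markov property now gives $\mathbb P_0(\tau_B>jt_2)\ge c_1^j$. Choose $j=\lfloor c\log L\rfloor$ with $c_1^j\ge L^{-1/2}$. With probability $1-o(1)$, one of the last $L$ trajectories avoids $B$ for $jt_2\ge cn\log^2n$ steps. Together with Step 2 and (1), this proves
$$t_{\rm par}\ge t_{\rm seq}\ge cn\log^2n.$$

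Finally, Rivera et al. (2019) proved $t_{\rm par}=O(\log n\cdot\max_{x,y}\mathbb E_x\tau_y)$ for every connected graph. By (4), this gives the matching upper bound. ∎
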